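\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\uu}{{\bf u}}
\newcommand{\X}{{\cal X}}

\title{\bf ZERO-ERROR CAPACITY OF ALMOST ALL CLIQUE CHANNELS WITH MEMORY ONE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider channels with memory of order one, over any finite alphabet, whose graph is a clique on a set $S$ of pairs of letters. We find the zero-error capacity when $S$ satisfies either a degree condition or a cut condition. The first covers the binary triangles of Cohen, Fachini and K\"orner. The second holds for almost all $S$ as the alphabet grows.
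\end{abstract}

\section{Introduction}

Few zero-error capacities, in the sense of Shannon \cite{Sh}, are known for channels with memory. The subject goes back to Ahlswede, Cai and Zhang \cite{ACZ}, who solved the binary channels with memory of order 1 whose graph has one edge. Cohen, Fachini and K\"orner \cite{CFK} solved the binary triangles and stars, and pointed out that no general method was in sight. The remaining binary graphs with memory of order 1 were settled by Cao, Cai, Guo and Yeung \cite{CCGY}.

Two of these families have since been studied for all alphabets and all orders of memory. Cao, Chen and Bai \cite{CCB} gave a code for every graph with one edge. They proved it optimal when an endpoint of the edge is a constant string, and in all but one of the binary cases with memory of order 2. Wu, Cao, Liu and Bai \cite{WCLB} found the capacity of the stars in which one string is joined to all the others. We know of no comparable extension of the theorems on triangles, and our purpose is to give one.

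Let $\X$ be an alphabet of $q\geq 2$ letters and $G$ a graph with vertex set $\X^2$. Two strings $\x,\y\in\X^n$ are {\em distinguishable} if $x_ix_{i+1}$ and $y_iy_{i+1}$ are adjacent in $G$ for some $i<n$. A {\em code} is a set of pairwise distinguishable strings. We write $M(G,n)$ for the largest size of a code in $\X^n$ and
$$C_M(G)=\limsup_{n\to\infty}\frac1n\log M(G,n)$$
for the capacity, with binary logarithms. For a non-empty $S\subseteq\X^2$, let $K_S$ be the graph in which any two distinct elements of $S$ are adjacent and all other vertices are isolated. We call the elements of $S$ {\em legible}. The result we start from is the following.

\begin{prop}[\cite{CFK}]\label{prop:old}
Let $\X=\{0,1\}$. For $S=\X^2\setminus\{11\}$ the capacity of $K_S$ is the logarithm of the largest real root of $x^3-x^2-x-1$. For $S=\X^2\setminus\{10\}$ it is the logarithm of the largest real root of $x^3-x^2-2x+1$.
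\end{prop}

We shall attach a number $\lambda=\lambda(S)$ to every $S$ over every alphabet and prove, under either of two conditions on $S$, that
$$\lambda^{n-2}\leq M(K_S,n)\leq\lambda^n\qquad(n\geq2).$$
Under the first condition we even obtain $M(K_S,n)$ exactly. It covers both parts of Proposition \ref{prop:old}, all regular digraphs $S$ and, up to reversal, all complements of product sets. The second condition shows that for a fraction $1-o(1)$ of the $2^{q^2}$ sets $S$, as $q\to\infty$, the capacity is exactly $\frac12\log|S|$. We do not determine the capacity for every $S$.

Two short sections follow. One treats the complete graph with one vertex removed when the memory is longer. The other refutes a conjecture from \cite{CFK} about the pentagon.

\section{Cliques}

We regard $S$ as a digraph on $\X$, with loops allowed, and put $s=|S|$. Let $N^+(a)=\{b:ab\in S\}$ and $N^-(a)=\{b:ba\in S\}$, with sizes $d^+(a)$ and $d^-(a)$. A letter $a$ is {\em full} if $d^+(a)=q$. Given weights $v:\X\to[1,\infty)$, we write
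$$v(I)=\sum_{a\in I}v(a)\quad(I\subseteq\X),\qquad w(T)=\sum_{bc\in T}v(c)\quad(T\subseteq\X^2).$$
We are interested in the solutions $(\lambda,v)$, with $\lambda>0$, of
\begin{equation}\label{eq:stop}
\lambda^2=w(S),\qquad v(a)=\max\Big\{1,\frac{v(N^+(a))}{\lambda}\Big\}\quad(a\in\X).
\end{equation}
The maximum reflects a choice of the encoder. After the letter $a$ it can send a fresh legible pair, or a single letter that forms a legible pair with $a$. (Dynamic programming equations were used for zero-error capacity with feedback by Zhao and Permuter \cite{ZP}.)

\begin{prop}\label{prop:low}
For every non-empty $S$ the system (\ref{eq:stop}) has a solution. All solutions have the same $\lambda=\lambda(S)$ and satisfy $1\leq v(a)\leq\lambda$ for all $a$. Moreover, $M(K_S,n)\geq\lambda^{n-2}$ for $n\geq2$.
\end{prop}

\proof
For $v\in[1,s]^\X$ put $\lambda_v=\sqrt{w(S)}\in[1,s]$ and $v'(a)=\max\{1,v(N^+(a))/\lambda_v\}$. Since $v(N^+(a))\leq w(S)$, we have $1\leq v'(a)\leq\lambda_v$. Thus $v\mapsto v'$ maps the cube $[1,s]^\X$ continuously into itself, and Brouwer's fixed point theorem gives a solution. The same inequality shows that $v(a)\leq\lambda$ in every solution.

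Set $T_0(a)=T_1(a)=1$ and, for $n\geq2$,
$$T_n(a)=\max\Big\{\sum_{b\in N^+(a)}T_{n-1}(b),\ \sum_{bc\in S}T_{n-2}(c)\Big\}.$$
For any solution of (\ref{eq:stop}) the numbers $v(a)\lambda^n$ obey this recursion too. Hence, by induction,
$$v(a)\lambda^{n-2}\leq T_n(a)\leq v(a)\lambda^n.$$
In particular $\lambda=\lim T_n(a)^{1/n}$ depends only on $S$.

Let $M_n(a)$ be the largest size of a code in $\X^{n+1}$ all of whose strings begin with $a$. Strings with different legible pairs in the same position are distinguishable. Therefore, for $n\geq2$,
\begin{equation}\label{eq:rec}
M_n(a)\geq\sum_{b\in N^+(a)}M_{n-1}(b),\qquad
M_n(a)\geq M(K_S,n)\geq\sum_{bc\in S}M_{n-2}(c).
\end{equation}
It follows that $M_n(a)\geq T_n(a)$ for all $n$, and so $M(K_S,n)\geq w(S)\lambda^{n-4}=\lambda^{n-2}$.
\done

For $I,J\subseteq\X$ let $S_{I,J}$ be the set of legible pairs whose first letter is outside $I$ and whose second letter is outside $J$. Our main result is the following converse.

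\begin{thm}\label{thm:main}
Let $S\subseteq\X^2$ be non-empty and let $(\lambda,v)$ solve (\ref{eq:stop}). Suppose that at least one of these conditions holds.
\begin{description}
\item[Degree condition.] If $a$ is not full, then $d^+(a)\leq d^-(c)$ for every $c\in\X$.
\item[Cut condition.] If $I,J\subseteq\X$ satisfy $v(I)<\lambda$ and $v(J)<\lambda$, then
$$w(S_{I,J})\geq(\lambda-v(I))(\lambda-v(J)).$$
\end{description}
Then $\lambda^{n-2}\leq M(K_S,n)\leq\lambda^n$ for every $n\geq2$, and consequently
$$C_M(K_S)=\log\lambda(S).$$
\end{thm}

Only the upper bound remains to be proved. Under the degree condition it is part of a more precise statement.

\begin{thm}\label{thm:deg}
Let $S$ be non-empty and satisfy the degree condition. Then $M_0(a)=1$, $M_1(a)=\max\{1,d^+(a)\}$ and, for $n\geq2$,
\begin{equation}\label{eq:exact}
M(K_S,n)=\sum_{bc\in S}M_{n-2}(c),\qquad
M_n(a)=\begin{cases}\sum_{b\in\X}M_{n-1}(b)&\mbox{if $a$ is full,}\\ M(K_S,n)&\mbox{otherwise.}\end{cases}
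\end{equation}
Moreover, $M(K_S,n)\leq\lambda(S)^n$. If there are $r$ full letters, $s_1$ legible pairs end in a full letter, and $s_0=s-s_1$, then $\lambda(S)$ is the largest real root of
\begin{equation}\label{eq:cubic}
(x^2-s_0)(x-r)=(q-r)s_1.
\end{equation}
\end{thm}

\proof
The initial values are immediate, and (\ref{eq:rec}) gives the lower bounds in (\ref{eq:exact}). For the upper bound when $a$ is full, split a code according to its second letter and delete the first letter.

Note next that every $d^-(c)$ is positive. Indeed, some letter has positive out-degree, and either it is full or its out-degree is at most $d^-(c)$.

Let $a$ be a letter that is not full. For each $c$ we construct a colouring $\varphi_c$ of $\X$ with $d^-(c)$ colours that is injective on $N^-(c)$ and injective on $N^+(a)$. First colour $N^-(c)$ bijectively. By the degree condition,
$$|N^+(a)\setminus N^-(c)|\leq|N^-(c)\setminus N^+(a)|,$$
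so the letters of the first set can be given distinct colours used on the second. Colour the remaining letters arbitrarily.

Take a code in $\X^{n+1}$ whose strings begin with $a$, and put the string $abc\ldots$ into the class $(c,\varphi_c(b))$. Let $abc\ldots$ and $ab'c\ldots$ be in the same class. If $ab$ and $ab'$ are both legible, or if $bc$ and $b'c$ are both legible, then $b=b'$. So the first two positions do not distinguish the strings of a class, and the class remains a code of the same size when its first two letters are deleted. Hence
$$M_n(a)\leq\sum_c d^-(c)M_{n-2}(c)=\sum_{bc\in S}M_{n-2}(c).$$
If a letter $a$ that is not full exists, this and (\ref{eq:rec}) complete the proof of (\ref{eq:exact}). Otherwise $S=\X^2$, $\lambda(S)=q$, and the whole theorem is trivial.

By (\ref{eq:stop}) we have $M_n(a)\leq v(a)\lambda^n$ for $n=0,1$, and (\ref{eq:exact}) extends this to all $n$. Thus $M(K_S,n)\leq w(S)\lambda^{n-2}=\lambda^n$.

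It remains to identify $\lambda$, which we now know to be the growth rate of $M(K_S,n)$. If $r=0$, then (\ref{eq:exact}) gives the growth rate $\sqrt s$, in agreement with (\ref{eq:cubic}). If $0<r<q$, then $s_1\geq r^2>0$, and by monotonicity the equation
$$x^2=s_0+s_1\frac{q-r}{x-r}$$
has exactly one root $\mu>r$. This is the largest real root of (\ref{eq:cubic}). Let $u(a)=(q-r)/(\mu-r)$ for full letters and $u(a)=1$ for the others. The positive numbers $u(a)\mu^n$ satisfy the same linear recursion as the $M_n(a)$, and its coefficients are non-negative. So $M_n(a)/\mu^n$ stays between two positive constants, and $\lambda=\mu$.
\done

\begin{cor}\label{cor:deg}
{\rm (i)} If all in-degrees and out-degrees of $S$ equal $d\geq1$, then $C_M(K_S)=\frac12\log(qd)$.

{\rm (ii)} Let $S=\X^2\setminus(A\times B)$, where $A$, $B$ and $S$ are non-empty. Put $\alpha=\min\{|A|,|B|\}$, $\beta=\max\{|A|,|B|\}$ and $\gamma=|A\cap B|$. Then $C_M(K_S)$ is the logarithm of the largest real root of
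$$(q-x)(x^2+\alpha x+\alpha\gamma)=\alpha^2\beta.$$
\end{cor}

\proof
In (i) the degree condition holds, and either $r=0$ or $S=\X^2$. In (ii) we may assume $|A|=\alpha$, since reversing all strings does not change the capacity. The letters outside $A$ are full, those in $A$ have out-degree $q-\beta$, and all in-degrees are at least $q-\alpha$. So Theorem \ref{thm:deg} applies with
$$r=q-\alpha,\qquad s_0=\alpha(q-\gamma),\qquad s_1=q(q-\alpha)-\alpha(\beta-\gamma).$$
Substitution in (\ref{eq:cubic}) gives the stated equation.
\done

Proposition \ref{prop:old} is the case $q=2$, $\alpha=\beta=1$ of part (ii), with $\gamma=1$ and $\gamma=0$ respectively. For these two triangles (\ref{eq:exact}) also gives the exact values $y_n=M(K_S,n)$, $n\geq2$:
$$\begin{array}{lll}
S=\X^2\setminus\{11\}:&3,5,9,17,31,\ldots,&y_{n+3}=y_{n+2}+y_{n+1}+y_n,\\
S=\X^2\setminus\{10\}:&3,4,9,14,28,\ldots,&y_{n+3}=y_{n+2}+2y_{n+1}-y_n.
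\end{array}$$

In the absence of full letters the degree condition forces $S$ to be regular, so it says nothing about a typical $S$. Under the cut condition we replace colourings by a fractional covering, the device behind Shannon's upper bound in \cite{Sh}. We shall guess a legible pair at random for each position, so that the guesses agree with all the legible pairs of any given string with probability at least $\lambda^{-n}$. The guesses must be correlated, and the next lemma supplies their transition probabilities. Its proof is a supply and demand argument in the manner of Gale \cite{Ga}.

A {\em profile} is a function $f:\X\to[0,1]$. Its {\em mass} is $m(f)=\sum_c f(c)v(c)$.

\begin{lem}\label{lem:flow}
Let $(\lambda,v)$ solve (\ref{eq:stop}) and satisfy the cut condition. For every profile $f$ with $m(f)\geq\lambda$ there are profiles $f_c$, $c\in\X$, such that
\begin{enumerate}
\item[{\rm (a)}] $f_c(b)=1$ whenever $cb\in S$;
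\item[{\rm (b)}] $m(f_c)=\lambda v(c)$ for every $c$;
\item[{\rm (c)}] $\sum_c f(c)f_c(b)\geq d^-(b)$ for every $b$.
\end{enumerate}
\end{lem}

\proof
Put $D(b)=\sum_{c\in N^-(b)}(1-f(c))$. Form a network with a source, a sink, and two nodes $c$, $c'$ for each letter $c$. Its arcs and their capacities, all non-negative, are
$$\begin{array}{ll}
\mbox{source}\to c:&f(c)\big(\lambda v(c)-v(N^+(c))\big),\\
c\to b'\ \mbox{ for }cb\notin S:&f(c)v(b),\\
b'\to\mbox{sink}:&v(b)D(b).
\end{array}$$
We claim that some flow saturates all arcs into the sink. Consider the cuts for which $J$ is the set of letters $b$ with $b'$ on the side of the sink, and place each node $c$ on the cheaper side. By the max-flow min-cut theorem it suffices to show, for every $J\subseteq\X$, that
$$\sum_{b\in J}v(b)D(b)\leq\sum_c f(c)\min\big\{\lambda v(c)-v(N^+(c)),\ v(J\setminus N^+(c))\big\}.$$
Write $t=v(J)$ and $h(c)=v(N^+(c)\setminus J)$, and add $\sum_c f(c)v(J\cap N^+(c))$ to both sides. The left side becomes the weight of the legible pairs ending in $J$. So the inequality to be proved is
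\begin{equation}\label{eq:cut}
\lambda^2-\sum_c h(c)\leq\sum_c f(c)\min\{\lambda v(c)-h(c),\,t\}.
\end{equation}

Let $I=\{c:\lambda v(c)-h(c)\leq t\}$. If $v(c)>1$, then $\lambda v(c)=v(N^+(c))\leq h(c)+t$. Hence $v(c)=1$ for all $c\notin I$.

If $t\geq\lambda$, then $I=\X$. The right side of (\ref{eq:cut}) is $\lambda m(f)-\sum_c f(c)h(c)$, and (\ref{eq:cut}) follows from $m(f)\geq\lambda$ and $f\leq1$.

Now let $t<\lambda$. For $c\in I$ put $g(c)=h(c)-(\lambda-t)v(c)$, which is at least $h(c)-\lambda v(c)+t\geq0$. The minimum in (\ref{eq:cut}) equals $tv(c)-g(c)$ for $c\in I$ and $tv(c)$ for $c\notin I$. So the right side of (\ref{eq:cut}) is at least
$$t\lambda-\sum_{c\in I}g(c)=t\lambda+(\lambda-t)v(I)-\sum_{c\in I}h(c).$$
Subtracting the left side of (\ref{eq:cut}) from this leaves
$$\sum_{c\notin I}h(c)-(\lambda-v(I))(\lambda-t)=w(S_{I,J})-(\lambda-v(I))(\lambda-v(J)).$$
This is non-negative, by the cut condition if $v(I)<\lambda$ and trivially otherwise. The claim is proved.

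Take such a flow. Let $f_c(b)=1$ for $cb\in S$. For $cb\notin S$ let $f_c(b)$ be the flow on $c\to b'$ divided by $f(c)v(b)$, or $0$ if $f(c)=0$. These profiles satisfy (a), they satisfy (c) with equality, and $m(f_c)\leq\lambda v(c)$. Finally, $\lambda^2=w(S)\leq q\,v(\X)\leq v(\X)^2$, so
$$\lambda v(c)=\max\{\lambda,v(N^+(c))\}\leq v(\X).$$
We can therefore raise the values of each $f_c$ within $[0,1]$ until (b) holds. This preserves (a) and (c).
\done

{\noindent\bf Proof of Theorem \ref{thm:main}. }
By Proposition \ref{prop:low} and Theorem \ref{thm:deg}, we need only prove the upper bound under the cut condition.

We assign a profile $f_\uu$ to every finite string $\uu$. The empty string gets the constant profile $\lambda/v(\X)$, of mass $\lambda$. Given $f_\uu$, let the $f_{\uu c}$, $c\in\X$, be the profiles that Lemma \ref{lem:flow} provides for $f=f_\uu$. Then $m(f_{\uu c})=\lambda v(c)$. Thus all masses lie in $[\lambda,\lambda^2]$ and the construction can always be continued.

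Draw random letters $R_1,\ldots,R_n$ in turn, according to
$$\Pr(R_j=c\mid R_1\ldots R_{j-1}=\uu)=\frac{f_\uu(c)v(c)}{m(f_\uu)}.$$
As soon as $R_{j+1}$ has been drawn, define the guess $Z_j$ as follows. Let $\uu=R_1\ldots R_{j-1}$, $b=R_{j+1}$ and $D_\uu(b)=\sum_{c\in N^-(b)}(1-f_\uu(c))$.
\begin{itemize}
\item If $R_jR_{j+1}\in S$, then $Z_j=R_jR_{j+1}$.
\item If $R_jR_{j+1}\notin S$ and $D_\uu(b)>0$, use fresh randomness to choose $c\in N^-(b)$ with probability $(1-f_\uu(c))/D_\uu(b)$, and put $Z_j=cb$.
\item In the remaining case $Z_j$ is blank.
\end{itemize}
A guess $Z_j$ that is not blank always ends in $R_{j+1}$. Let $H_j$ denote the history $(R_1,\ldots,R_j,Z_1,\ldots,Z_{j-1})$, with $H_0$ empty.

We need two estimates for a legible pair $cb$. First, by (a) and (b),
\begin{equation}\label{eq:one}
\Pr(Z_j=cb\mid H_j)=\frac{v(b)}{\lambda v(c)}\qquad\mbox{on the event }R_j=c.
\end{equation}
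Second, with $\uu=R_1\ldots R_{j-1}$,
\begin{equation}\label{eq:two}
\Pr(Z_j=cb\mid H_{j-1})\geq\frac{v(b)}{\lambda\,m(f_\uu)}\geq\frac{v(b)}{\lambda^3}.
\end{equation}
To prove (\ref{eq:two}), put $\kappa=v(b)/(\lambda m(f_\uu))$. Given $H_{j-1}$, the event $R_jR_{j+1}=ab$ has probability $\kappa f_\uu(a)f_{\uu a}(b)$. By (a), the first rule therefore produces $cb$ with probability $\kappa f_\uu(c)$. This is enough if $f_\uu(c)=1$. Otherwise $D_\uu(b)>0$, and (a) and (c) give
$$\sum_{a\notin N^-(b)}f_\uu(a)f_{\uu a}(b)\geq D_\uu(b).$$
So the second rule produces $cb$ with probability at least $\kappa(1-f_\uu(c))$, and the two contributions add up to at least $\kappa$.

Fix $\x\in\X^n$ and call the position $j$ legible if $x_jx_{j+1}\in S$. Let $E_j$ be the event that $Z_i=x_ix_{i+1}$ for all legible $i\leq j$. We show by induction that for legible $j$
\begin{equation}\label{eq:ind}
\Pr(E_j)\geq v(x_{j+1})\lambda^{-(j+1)}.
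\end{equation}
If $j$ is the first legible position, (\ref{eq:two}) gives the bound $v(x_{j+1})\lambda^{-2}$ for $j=1$ and $v(x_{j+1})\lambda^{-3}$ for $j\geq2$, which suffices. Otherwise let $i$ be the preceding legible position. The event $E_i$ is determined by $H_{i+1}$ and implies $R_{i+1}=x_{i+1}$. Hence
$$\Pr(E_j\mid E_i)\geq\begin{cases}
v(x_{j+1})/(\lambda v(x_{i+1}))&\mbox{if }j=i+1,\mbox{ by (\ref{eq:one})},\\
v(x_{j+1})/(\lambda^2v(x_{i+1}))&\mbox{if }j=i+2,\mbox{ by (\ref{eq:two}) and (b)},\\
v(x_{j+1})/\lambda^3&\mbox{if }j\geq i+3,\mbox{ by (\ref{eq:two})}.
\end{cases}$$
In each case this is at least $\lambda^{i-j}v(x_{j+1})/v(x_{i+1})$, and (\ref{eq:ind}) follows.

Consequently the event $E(\x)$ that the guesses agree with $\x$ in all its legible positions has probability at least $\lambda^{-n}$. This is also true if $\x$ has no legible position. Distinguishable strings $\x$ and $\y$ prescribe different values for some $Z_j$, so $E(\x)$ and $E(\y)$ are disjoint. A code therefore has at most $\lambda^n$ strings.
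\done

The cut condition is satisfied by most sets $S$, and for them the simplest code is exactly optimal.

\begin{thm}\label{thm:most}
The equalities
$$M(K_S,2k)=|S|^k\quad(k\geq1),\qquad C_M(K_S)=\frac12\log|S|$$
hold in each of the following cases.

{\rm (i)} The set $S$ is non-empty and all its in-degrees and out-degrees are at most $\frac12\sqrt{|S|}$.

{\rm (ii)} With probability tending to $1$ as $q\to\infty$, when each element of $\X^2$ is put into $S$ independently with a fixed probability $p\in(0,1)$.
\end{thm}

\proof
The concatenations of $k$ legible pairs form a code of size $s^k$. For the converse let $L(I,J)$ be the number of legible pairs that begin in $I$ or end in $J$, and write $i=|I|$, $j=|J|$. It is enough to show that $s>1$ and
\begin{equation}\label{eq:plain}
L(I,J)\leq\sqrt s\,(i+j)-ij\qquad\mbox{whenever }i,j<\sqrt s.
\end{equation}
Indeed, the case $I=\{a\}$, $J=\emptyset$ gives $d^+(a)\leq\sqrt s$, so that $v\equiv1$ and $\lambda=\sqrt s$ solve (\ref{eq:stop}). For this solution (\ref{eq:plain}) is the cut condition, and Theorem \ref{thm:main} applies. Note that $ij\leq\frac12\sqrt s\,(i+j)$ in the range of (\ref{eq:plain}).

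In case (i) we have $s\geq4$ and $L(I,J)\leq\frac12\sqrt s\,(i+j)$, which gives (\ref{eq:plain}).

In case (ii) choose $\varepsilon>0$ with $p+\varepsilon<\frac12(1+p)\sqrt p$. This is possible because $\frac12(1+p)>\sqrt p$. By Hoeffding's inequality \cite{Ho}, a binomial variable with $N$ trials exceeds its mean by more than $\delta$ with probability at most $\exp(-2\delta^2/N)$. The variable $L(I,J)$ is binomial with $q(i+j)-ij$ trials. So for $i+j\geq1$ the inequality
$$L(I,J)\leq(p+\varepsilon)q(i+j)-p\,ij$$
fails with probability at most $\exp(-2\varepsilon^2q(i+j))$. At most $(2q)^t$ pairs $(I,J)$ have $i+j=t$, and $\sum_{t\geq1}(2q)^t\exp(-2\varepsilon^2qt)\to0$. Thus, with probability tending to 1, the inequality holds for all $I$ and $J$. Since $\sqrt s/q\to\sqrt p$ in probability, we may also assume that $s>1$ and $(p+\varepsilon)q\leq\frac12(1+p)\sqrt s$. Then
$$L(I,J)\leq\sqrt s\,(i+j)-ij-(1-p)\Big(\frac{\sqrt s\,(i+j)}2-ij\Big),$$
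and (\ref{eq:plain}) follows.
\done

Taking $p=1/2$ gives the statement about almost all $S$ made in the introduction.

The weights in the cut condition let it reach capacities above $\frac12\log s$ as well. For an example, take an integer $k\geq5$, an alphabet of $q=(k-1)^2$ letters, and a set $B$ of $2k-1$ letters containing the letter $0$. Let $S$ consist of all pairs $aa$ and all pairs $0b$ with $b\in B$. Here $s=k^2-1$ and the degree condition fails. The system (\ref{eq:stop}) is solved by $\lambda=k$, $v(0)=2$ and $v(a)=1$ for $a\neq0$.

To check the cut condition, let $v(I),v(J)\leq k-1$ and put $i=|I\setminus\{0\}|$. The legible pairs beginning in $I$ have weight $kv(I)-(k-1)i$, and those ending in $J$ have weight at most $2v(J)$. It thus suffices that
$$v(J)\,(v(I)+2-k)\leq(k-1)i.$$
The left side is at most $k-1$, and it is positive only if $v(I)=k-1$, in which case $i\geq1$. Hence $C_M(K_S)=\log k$.

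\section{Longer memory}

For memory of order $\ell-1$ the graph has vertex set $\X^\ell$, and strings are compared in windows of $\ell$ consecutive letters. The definitions of $K_S$ and of capacity carry over. Each triangle of Proposition \ref{prop:old} has a single illegible window. Corollary \ref{cor:deg} solves all such channels for $\ell=2$, and for longer windows there is a direct argument.

\begin{thm}
Let $\ell\geq3$, $\uu\in\X^\ell$ and $S=\X^\ell\setminus\{\uu\}$. If $\uu$ is not constant, then $C_M(K_S)=\log q$. If $\uu$ is constant, then $C_M(K_S)=\log\rho$, where $\rho^{-1}$ is the positive root of
$$(q-1)(x+x^2+\cdots+x^{2\ell-1})=1.$$
\end{thm}

\proof
Let $\uu$ be non-constant. Pad all strings of $\X^n$ with the same $\ell-1$ letters at each end. Suppose that two padded strings $\x\neq\y$ are not distinguishable. Let $j$ be the first coordinate in which they differ and put $i=j-\ell+1$. The windows starting at $i$, $i+1$ and $i+2$ all contain $j$, so each of them equals $\uu$ in $\x$ or in $\y$. A non-constant $\uu$ cannot start at two consecutive coordinates of one string. So we may assume that it starts at $i$ and $i+2$ in $\x$ and at $i+1$ in $\y$. Then $\uu$ has period 2, and $u_2=x_{i+1}=y_{i+1}=u_1$ because $i+1<j$. This makes $\uu$ constant, a contradiction. Hence the $q^n$ padded strings form a code.

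Now let $\uu=a^\ell$ and fix a letter $b\neq a$. Let $W_n$ be the set of strings of length $n$ without $2\ell-1$ consecutive letters $a$. Apart from a final run of $a$'s, they factor uniquely into blocks $a^kc$ with $0\leq k\leq2\ell-2$ and $c\neq a$. So $|W_n|^{1/n}\to\rho$.

Pad the strings of $W_n$ with $b^{\ell-1}$ at each end. If two of them differ in coordinate $j$, one has a letter other than $a$ there, and all its windows through $j$ are legible. The other has at least one legible window through $j$. Thus we have a code of size $|W_n|$.

For the converse we use the replacement argument of \cite{CFK}. Changing the middle letter of $a^{2\ell-1}$ to $b$ alters only illegible windows, so it turns a code into a code of the same size. It also lowers the number of $a$'s. After finitely many such steps the code lies in $W_n$.
\done

\section{Input constraints}

Cohen, Fachini and K\"orner also consider memoryless channels with a constraint on consecutive inputs. Let $C_5$ be the cycle on $\mathbb Z_5$ in which letters differing by $\pm1$ are adjacent. Admit only strings with no two equal consecutive letters, and call two strings distinguishable if they have adjacent letters in some coordinate. The resulting capacity is denoted by $Sp(C_5,K_5)$. The 2014 preprint of \cite{CFK} ends with the conjecture that it equals 1. It is larger, as one sees by choosing every second letter after its two neighbours.

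\begin{prop}
$Sp(C_5,K_5)\geq\frac12+\frac14\log5>1.08$.
\end{prop}

\proof
Let $n=4k-1$. Fill the $2k$ odd coordinates with $k$ pairs from Shannon's code $\{(a,2a):a\in\mathbb Z_5\}$ \cite{Sh}. The $5^k$ fillings are pairwise distinguishable, since for $d\neq0$ one of $d$ and $2d$ equals $\pm1$.

Any three vertices of $C_5$ contain an edge. So for each filling and each even coordinate we can fix an edge that avoids the two neighbouring letters, and allow either of its endpoints in that coordinate. All the resulting strings are admissible. Two of them with the same filling are distinguished in an even coordinate. We obtain a code of size $5^k2^{2k-1}$.
\done

We do not know the exact value of $Sp(C_5,K_5)$. The capacity of a general clique also remains open, and Theorem \ref{thm:main} does need some hypothesis. For $S=\{01,12,13\}$ the number $\lambda(S)$ is the real root of $x^3=2x+2$, which exceeds $\sqrt3$. The reversed set $\{10,21,31\}$ has the same capacity, but its $\lambda$ is $\sqrt3$. It would be interesting to characterise the sets $S$ for which $C_M(K_S)=\log\lambda(S)$.

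\begin{thebibliography}{99}

\bibitem{ACZ} R. Ahlswede, N. Cai and Z. Zhang, Zero-error capacity for models with memory and the enlightened dictator channel, {\em IEEE Trans. Inform. Theory} 44 (1998), 1250--1252.

\bibitem{CCGY} Q. Cao, N. Cai, W. Guo and R. W. Yeung, On zero-error capacity of binary channels with one memory, {\em IEEE Trans. Inform. Theory} 64 (2018), 6771--6778.

\bibitem{CCB} Q. Cao, Q. Chen and B. Bai, On zero-error capacity of graphs with one edge, arXiv:2406.17223 (2024).

\bibitem{CFK} G. Cohen, E. Fachini and J. K\"orner, Zero-error capacity of binary channels with memory, {\em IEEE Trans. Inform. Theory} 62 (2016), 3--7; preprint arXiv:1402.0349 (2014).

\bibitem{Ga} D. Gale, A theorem on flows in networks, {\em Pacific J. Math.} 7 (1957), 1073--1082.

\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, {\em J. Amer. Statist. Assoc.} 58 (1963), 13--30.

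\bibitem{Sh} C. E. Shannon, The zero error capacity of a noisy channel, {\em IRE Trans. Inform. Theory} 2 (1956), 8--19.

\bibitem{WCLB} Z. Wu, Q. Cao, L. Liu and B. Bai, On the capacity of DNA labeling in the single-label setting, arXiv:2609.36715 (2026).

\bibitem{ZP} L. Zhao and H. Permuter, Zero-error feedback capacity via dynamic programming, arXiv:0907.1956 (2009).

\end{thebibliography}

\end{document}
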